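# The Cost of Removing Categorical Variables from Black-Box Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Direct search methods for mixed variable optimization handle categorical variables through user-defined neighborhoods, on the premise that a black-box problem cannot be reformulated as a nonlinear program. We give this premise a precise form and prove it. A reformulation minimizes a continuous function over a compact set of any dimension. One evaluation costs $q$ calls to the black box, and every critical point can be rounded to a solution with $r$ further calls. We assume that the reformulation is semialgebraic (or o-minimal), and that its feasible set has a fixed nonzero Euler characteristic, as convex sets do. For every finite categorical domain, neighborhood function and finite range of objective values, a deterministic reformulation of this kind exists if and only if a local minimizer can be found deterministically with $q+r$ calls. With one continuous and one binary variable, no finite cost suffices to recover exact stationary points. For $n$ binary variables with the usual neighborhood, the cost remains exponential under randomized rounding. In contrast, retaining a single binary variable reduces the cost of any of these finite problems to that of evaluating one neighborhood.

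**Keywords** mixed variables, categorical variables, derivative-free optimization, reformulation, Clarke stationarity, evaluation complexity

## 1 Introduction

In this paper, we determine what it costs to replace the categorical variables of a black-box problem by continuous ones, when the stationary points of the new problem must yield solutions of the original. Under two assumptions on the new problem, one evaluation and one rounding together cost as much as solving the categorical problem outright.

The problem of interest is

$$\min_{x\in\Omega} f(x), \tag{1}$$

where $x=(x^c,x^d)$ has continuous and categorical components, and $f$ is available only through evaluations. The user assigns to each $x$ a finite set of neighbors $\mathcal N(x)\subseteq\Omega$ that contains $x$. The pattern search method of Audet and Dennis [5], the mixed variable mesh adaptive direct search (MV-MADS) of Abramson, Audet, Chrissis and Walston [3], and its successor CatMADS [7] all poll such neighbors.

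One might instead eliminate the categorical variables and apply a continuous method such as MADS [6]. Explicit models can sometimes be rewritten without categorical variables [2]. The authors of [3] assert, without proof, that reformulation as a nonlinear program is impossible for black boxes. The assertion needs some care. For example, the Lovász extension [20] of a function of $n$ binary variables is Lipschitz, has the same optimal value, and costs only $n+1$ evaluations. However, the first-order theory of MADS delivers Clarke stationary points. The question is therefore whether some inexpensive reformulation has only *useful* stationary points.

Suppose that one evaluation of the reformulation costs $q$ evaluations of $f$, and that each of its critical points can be rounded to a solution of (1) with $r$ more. We assume that the new objective is continuous and semialgebraic, or more generally o-minimal. We also assume that the new feasible set is compact, with a fixed nonzero Euler characteristic. The dimension is unrestricted, the objective may be nonsmooth, and the constraints may themselves depend on the black box. Procedures are deterministic unless stated otherwise. We prove the following.

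- On a finite domain with a finite range of objective values, and for any $\mathcal N$, such a reformulation exists exactly when a local minimizer can be found with $q+r$ evaluations. For $n$ binary variables changed one at a time, and a large enough range, this forces $q+r$ to be at least of order $2^n/\sqrt n$.
- For these binary problems, the cost remains exponential if the rounding is randomized.
- For smooth problems with one continuous and one binary variable, no finite $q$ and $r$ suffice to recover exact stationary points.
- If one binary variable is retained, every such finite problem can be reformulated on a square at the cost of evaluating one neighborhood.

The closest earlier result is due to Hollender and Zampetakis [18, Corollary 1]. They combine the classification of KKT points in [16] with the black-box separation of PLS from PPAD [11, 17]. This rules out efficient black-box reductions from a problem as hard as general local search to smooth optimization on a box. That route uses particular hard families and a discretization of Brouwer's theorem, and its bound deteriorates with the dimension of the new problem. Our bound is exact for each neighborhood function, does not involve the dimension, and allows nonsmooth objectives and black-box constraints.

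The proofs use several known ideas. Turning a reduction into a low-degree polynomial identity goes back to Beame et al. [9], and we count critical points with a form of Banchoff's index [8]. For pebbling formulas on acyclic graphs, de Rezende et al. [14] showed that the degree of such identities equals decision tree depth, using a theorem of Chan [12]. Proposition 6 adapts their arguments to arbitrary neighborhoods and multivalued objectives. The step that removes the dimension is Proposition 5, which triangulates the graphs of all reformulated objectives at once.

Section 2 defines reformulations, Section 3 proves the results, and Section 4 discusses their scope.

**Notation.** We write $\mathbf 1[\cdot]$ for the indicator of a condition and $\chi(X)$ for the Euler characteristic of $X$. For functions on a finite set, $f\ge g$ is meant pointwise, and $\operatorname{supp} g=\{v:g(v)\neq0\}$. Hypertangent cones, Clarke tangent cones, the generalized derivative $F^\circ$ and Clarke stationarity are as in [3, 6].

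## 2 Black-Box Reformulations

Our notion of solution consists of two properties that the analysis of MV-MADS seeks at a limit point.

**Definition 1** *A point $x\in\Omega$ is a* solution *of (1) if it is Clarke stationary with respect to the continuous variables, and $f(x)\le f(y)$ for all $y\in\mathcal N(x)$.*

When $\Omega$ is finite, only the second condition remains, and the solutions are the local minimizers. In this case we let $m=\max_v|\mathcal N(v)|$, and we denote by $\mathcal F_R$ the class of all functions $\Omega\to\{0,1,\dots,R\}$. Any other finite range of values can be relabeled in this way. A reformulation that handles all real-valued objectives handles every $\mathcal F_R$, so our lower bounds apply to it as well.

A *procedure* evaluates $f$ at adaptively chosen points and then returns an answer. Only evaluations are counted. We let $Q_R$ be the least worst-case number of evaluations with which a deterministic procedure returns a local minimizer of every $f\in\mathcal F_R$. The number $Q_R^{\rm rand}$ is defined likewise for randomized procedures that succeed on each $f$ with probability at least $2/3$.

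We require rounding to succeed only at points where the objective cannot be decreased continuously. The following is a variant of the notion in [15].

**Definition 2** *Let $F:X\to\mathbb R$ be continuous. A point $u\in X$ is* noncritical *if there are a neighborhood $U$ of $u$ in $X$, a scalar $\varepsilon>0$, and a continuous map $H:U\times[0,\varepsilon]\to X$ such that $H(y,0)=y$ and $F(H(y,t))<F(y)$ for all $y\in U$ and $0<t\le\varepsilon$. Otherwise $u$ is* critical.

The constraints of the new problem are reported through the extreme barrier.

**Definition 3** *A* reformulation *of a class $\mathcal F$ of objectives, with cost $(q,r)$, consists of a dimension $D$ and, for each $f\in\mathcal F$, a compact set $X_f\subset\mathbb R^D$ and a continuous function $F_f:X_f\to\mathbb R$. For each $u\in\mathbb R^D$, there must be two procedures.*

- *The* evaluation procedure *uses at most $q$ evaluations of $f$. It returns $F_f(u)$ if $u\in X_f$, and $\infty$ otherwise.*
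- *The* rounding procedure *uses at most $r$ evaluations of $f$ and returns a point of $\Omega$. This point is a solution of (1) whenever $u$ is a critical point of $F_f$ on $X_f$.*

The procedures may depend on $u$ in any way. In particular, $u$ need not resemble a point of $\Omega$, and the rounding may include a local search.

## 3 Reformulation Results

We first state the assumptions and collect some tools. Two propositions then convert a reformulation into a polynomial identity, and the identity into an algorithm. The main results follow.

### 3.1 Preliminaries

The lower bounds rely on two assumptions.

**A1.** The graphs of the functions $F_f$ are definable in a common o-minimal structure on the real field.

**A2.** There is an integer $\chi_0\ne0$ such that $\chi(X_f)=\chi_0$ for all $f\in\mathcal F$.

Assumption A1 covers semialgebraic problems, and also finite formulas built from arithmetic operations, comparisons, exponentials and logarithms. It puts no bound on their size. Assumption A2 holds with $\chi_0=1$ when the sets $X_f$ are nonempty and convex, or merely contractible.

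The first result shows that, in the setting of MADS, a procedure that rounds all Clarke stationary points meets the requirement of Definition 3.

**Lemma 4** *Let $X$ be closed and let $F$ be Lipschitz near $u\in X$. Suppose that the hypertangent cone to $X$ at $u$ is nonempty, or that $X$ is convex. If $u$ is critical, then it is Clarke stationary.*

*Proof.* Suppose that $F^\circ(u;v)<0$ for a Clarke tangent vector $v$. If the hypertangent cone is nonempty, then $v$ is a limit of hypertangent vectors $v'$, and $F^\circ(u;v')\to F^\circ(u;v)$ [6]. We may thus take $v$ to be hypertangent. Then $H(y,t)=y+tv$ satisfies Definition 2 for $y$ near $u$ and small $t$. If $X$ is convex, the same argument applies within its affine hull, where the hypertangent cone is nonempty. ■

We use the triangulation theorem for definable functions [13, Theorem 4.5] in the following form.

- Let $\Gamma$ be a compact definable set, let $\eta:\Gamma\to\mathbb R$ be continuous and definable, and let finitely many definable subsets of $\Gamma$ be given. Then there are a finite simplicial complex $K$ and a homeomorphism $\varphi:|K|\to\Gamma$ such that $\eta\circ\varphi$ is affine on each simplex, and each given subset is a union of images of open simplices.

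Now let $\Omega$ be finite. A function $p:\mathcal F_R\to\mathbb R$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ of the values $f(v)$. The degree of a product is at most the sum of the degrees. A number computed by a deterministic procedure with $d$ evaluations has degree at most $d$, as one sees by summing over the possible runs.

For $g\in\mathcal F_R$, define

$$e_g(f)=\mathbf 1[f\ge g]=\prod_{v\in\operatorname{supp}g}\mathbf 1[f(v)\ge g(v)]. \tag{2}$$

For any $Z\subseteq\mathcal F_R$, the functions $e_g$ with $g\in Z$ are linearly independent on $Z$. To see this, evaluate a nontrivial combination at a minimal $g$ with nonzero coefficient. In particular, the $e_g$ form a basis of the functions on $\mathcal F_R$. Applying this to subsets of $\Omega$ shows that $p$ has degree at most $d$ exactly when its expansion involves only $g$ with $|\operatorname{supp}g|\le d$.

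### 3.2 From Critical Points to Algorithms

Deciding whether a point is critical may require many evaluations, since many pieces of $F_f$ may meet there. The next result shows that a signed count of critical points nevertheless has degree at most $q$. It does not use the rounding procedures.

**Proposition 5** *Consider a reformulation of $\mathcal F_R$ that satisfies A1 and has evaluation cost $q$. There are finitely many points $u_\tau\in\mathbb R^D$ and functions $p_\tau:\mathcal F_R\to\mathbb Z$ of degree at most $q$ such that, for every $f\in\mathcal F_R$,*

1. *$\sum_\tau p_\tau(f)=\chi(X_f)$;*
2. *if $p_\tau(f)\ne0$, then $u_\tau$ is a critical point of $F_f$ on $X_f$.*

*Proof.* Let $\Gamma_f\subset\mathbb R^{D+1}$ be the graph of $F_f$. Since $\mathcal F_R$ is finite, $\Gamma=\bigcup_f\Gamma_f$ is compact and definable. Apply the triangulation theorem to $\Gamma$, its last coordinate $\eta$, and the subsets $\Gamma_f$. We identify $\Gamma$ with $|K|$ and take all convex combinations in $|K|$. Each $\Gamma_f$ is closed, so it is a subcomplex $K_f$. Projection maps $|K_f|$ homeomorphically onto $X_f$ and carries $\eta$ to $F_f$.

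For a simplex $\sigma$ of $K$, let $(u_\sigma,t_\sigma)\in\Gamma$ be the point corresponding to its barycenter. Then

$$\sigma\in K_f\iff u_\sigma\in X_f\ \text{ and }\ F_f(u_\sigma)=t_\sigma. \tag{3}$$

The complex $K$ does not depend on $f$. Hence one call to the evaluation procedure decides (3), and $\mathbf 1[\sigma\in K_f]$ has degree at most $q$.

Let $\operatorname{top}\sigma$ be the face of $\sigma$ spanned by the vertices at which $\eta$ is largest. For each simplex $\tau$ on which $\eta$ is constant, set

$$p_\tau(f)=\sum_{\sigma:\ \operatorname{top}\sigma=\tau}(-1)^{\dim\sigma}\,\mathbf 1[\sigma\in K_f].$$

These functions have degree at most $q$, and their sum is $\chi(K_f)=\chi(X_f)$.

It remains to prove the second property. If $\tau\notin K_f$, then $p_\tau(f)=0$. Otherwise, let $L$ be the complex of simplices whose vertices all satisfy $\eta<t_\tau$, and whose join with $\tau$ belongs to $K_f$. The simplices of $K_f$ with top face $\tau$ are $\tau$ itself and these joins, so

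$$p_\tau(f)=(-1)^{\dim\tau}\,\bigl(1-\chi(L)\bigr). \tag{4}$$

Suppose that $u_\tau$ is noncritical. We show that $|L|$ is nonempty and contractible, so that (4) vanishes.

Let $b$ be the barycenter of $\tau$. Let $U$ be the open subset of $|K_f|$ on which the barycentric coordinates of all vertices of $\tau$ are positive. Put

$$U^{<}=U\cap\{\eta<t_\tau\},\qquad U^{\le}=U\cap\{\eta\le t_\tau\}.$$

For $0<\delta\le1$, the map $y\mapsto b+\delta(y-b)$ sends $U$ into itself and multiplies $\eta-t_\tau$ by $\delta$. Thus $U^{\le}$ is contractible, and the restriction of this map to $U^<$ is homotopic to the identity of $U^<$.

Transfer the map $H$ of Definition 2 to $|K_f|$. For sufficiently small $\delta$ and $\varepsilon$, the point $H(b+\delta(y-b),t)$ is defined and lies in $U$ for all $y\in U$ and $0\le t\le\varepsilon$. Since $H$ strictly decreases $\eta$, the map

$$y\mapsto H(b+\delta(y-b),\varepsilon)$$

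sends $U^{\le}$ into $U^<$. Its restriction to $U^<$ is homotopic within $U^<$ to the identity, and it factors through the contractible set $U^\le$. Therefore $U^<$ is nonempty and contractible.

Finally, define $\pi:U^<\to|L|$ by keeping the barycentric coordinates of the vertices with $\eta<t_\tau$ and normalizing them. The map $y\mapsto(b+y)/2$ is a continuous right inverse of $\pi$. Hence $|L|$ is homeomorphic to a retract of $U^<$, and so it is nonempty and contractible. ■

The second proposition turns an identity of low degree into an algorithm, with no loss in the number of evaluations.

**Proposition 6** *Let $P_v:\mathcal F_R\to\mathbb R$, $v\in\Omega$, have degree at most $d$. Suppose that $\sum_vP_v\equiv1$, and that $P_v(f)=0$ whenever $v$ is not a local minimizer of $f$. Then $Q_R\le d$.*

*Proof.* If $\mathcal N(v)=\{v\}$ for some $v$, then $Q_R=0$. Otherwise, define

$$\mu_v(g)=\min\{g(w):w\in\mathcal N(v),\ w\ne v\},\qquad \mathcal C=\{g\in\mathcal F_R:|\operatorname{supp}g|\le d\}.$$

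Call two elements of $\mathcal C$ *adjacent* if they differ at a single point $v$, where their values are $\ell$ and $\ell+1$ with $\ell\le\mu_v$. Both elements give the same value of $\mu_v$, so this relation is symmetric. Call $g$ *terminal* if $\mu_v(g)=R$ for some $v$.

We first show that the connected component $\mathcal C_0$ of the zero function contains a terminal element. Suppose that it does not, and define a linear functional by $\lambda(e_g)=\mathbf 1[g\in\mathcal C_0]$. Since $e_0\equiv1$, we have $\sum_v\lambda(P_v)=1$.

Fix $v$ and write $P_v=\sum_{g\in\mathcal C}\gamma_ge_g$. This function vanishes on

$$Z=\{f\in\mathcal F_R:f(v)>\mu_v(f)\}.$$

If $\mu_v(g)=R$, then $e_g$ also vanishes on $Z$. If $\mu_v(g)<R$, let $\bar g\in Z$ be obtained by replacing $g(v)$ with $\max\{g(v),\mu_v(g)+1\}$. Any $f\in Z$ with $f\ge g$ satisfies $f(v)>\mu_v(f)\ge\mu_v(g)$, so $e_g=e_{\bar g}$ on $Z$. Linear independence on $Z$ now gives

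$$\sum_{g\in\mathcal C:\ \bar g=z}\gamma_g=0\qquad\text{for each }z\in Z. \tag{5}$$

Two distinct elements in the same sum (5) differ only at $v$, where both values are at most $\mu_v+1$. They are therefore connected in $\mathcal C$ by unit changes at $v$. Since $\mathcal C_0$ has no terminal element, it is a union of index sets of the sums (5), and so $\lambda(P_v)=0$. This holds for every $v$, which is a contradiction.

We may thus fix a path $0=g_0,g_1,\dots,g_T$ in $\mathcal C$, independent of $f$, with $g_T$ terminal. For an interval $I$ of indices, let $g_I=\min_{i\in I}g_i$ pointwise. The algorithm is given in Figure 1.

> 0. INITIALIZATION: Set $I=\{0,\dots,T\}$, $t=T$ and $a=R$. Choose $c\in\Omega$ with $\mu_c(g_T)=R$.
> 1. TERMINATION: If $I=\{t\}$, return $c$.
> 2. SHRINK step: Remove from $I$ an endpoint other than $t$, and let $t'$ be the new endpoint on that side. If $g_I$ is unchanged, go to Step 1. Otherwise, let $v$ be the point at which it changed.
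> 3. EVALUATION step: Evaluate $f(v)$ unless it is known. If $f(v)<\min\{g_I(v),a\}$, set $c\leftarrow v$, $a\leftarrow f(v)$ and $t\leftarrow t'$. Go to Step 1.

**Fig. 1** Finding a local minimizer from a path in $\mathcal C$

We claim that, at each visit to Step 1, we have $t\in I$ and

$$f(c)\le a\le\mu_c(g_t),\qquad f(w)\ge\min\{g_I(w),a\}\ \text{ for all }w\in\Omega. \tag{6}$$

This is true initially, because $g_I=0$.

Suppose that Step 2 changes $g_I$. The removed element is adjacent to $g_{t'}$, so the change occurs at one point $v$. There $g_I(v)$ rises from some $\ell$ to $\ell+1$, with $\ell\le\mu_v(g_{t'})$. If the test in Step 3 fails, then (6) is preserved. If it succeeds, then

$$\min\{\ell,a\}\le f(v)<\min\{\ell+1,a\},$$

which forces $f(v)=\ell<a$. The update then gives the first part of (6), and the second part at $v$. The second part persists elsewhere because $a$ decreases. This proves the claim.

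The algorithm stops because $I$ shrinks, and at that time $g_I=g_t$. For each neighbor $w\ne c$ of $c$, (6) gives $g_t(w)\ge a$, and hence $f(w)\ge a\ge f(c)$. Thus $c$ is a local minimizer. Since $g_I$ never decreases, every evaluated point lies in the support of the final $g_t$, which has at most $d$ elements. ■

### 3.3 Main Results

There are four main theorems. The first gives the exact cost of reformulating a finite problem, and the second allows randomized rounding. The last two show that a single binary variable cannot be removed, and that it can replace any finite categorical domain.

**Theorem 7** *Let $\Omega$ be finite, let $\mathcal N$ be any neighborhood function, and let $q$, $r$ and $R$ be nonnegative integers. The class $\mathcal F_R$ has a reformulation of cost $(q,r)$ satisfying A1 and A2 if and only if $q+r\ge Q_R$.*

*Proof.* Given a reformulation, take $u_\tau$ and $p_\tau$ from Proposition 5. Let $\rho_\tau(f)$ be the point returned by the rounding procedure at $u_\tau$, and set

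$$P_v(f)=\frac1{\chi_0}\sum_\tau p_\tau(f)\,\mathbf 1[\rho_\tau(f)=v]. \tag{7}$$

These functions have degree at most $q+r$, and they sum to one by A2. If $P_v(f)\ne0$, then some critical point $u_\tau$ is rounded to $v$, so $v$ is a local minimizer. Proposition 6 gives $Q_R\le q+r$.

Conversely, take a procedure that finds a local minimizer with $q+r$ evaluations. Number the possible outcomes of its first $q$ evaluations $1,\dots,J$, and let $j(f)$ be the outcome for $f$. Set $X_f=[0,J]$ and $F_f(u)=(u-j(f))^2$. The only critical point is $j(f)$. The rounding procedure at $u=j$ resumes the run from outcome $j$. ■

For example, let $\Omega=\{0,1\}^n$ and $\mathcal N(v)=\{w:\|w-v\|_1\le1\}$, the neighborhood suggested for integer variables in [3]. There is an absolute constant $\kappa>0$ such that, for $R$ sufficiently large in terms of $n$,

$$Q_R\ge\kappa\,2^n/\sqrt n,\qquad Q_R^{\rm rand}\ge\kappa\,2^{n/2}/n^2. \tag{8}$$

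The first bound is due to Llewellyn, Tovey and Trick [19], and the second to Aaronson [1]. Theorem 7 therefore gives $q+r\ge\kappa2^n/\sqrt n$, however many continuous variables are used.

The next result allows *randomized rounding*. This means that, for each $f$ and each critical point, the rounding procedure need only succeed with probability at least $2/3$.

We call $\mathcal N$ *expanding* if it is symmetric and every $A\subset\Omega$ with $|A|\le|\Omega|/2$ has at least $|A|$ pairs $(v,w)$ with $v\in A$ and $w\in\mathcal N(v)\setminus A$. This holds when $\Omega$ is a product of category lists and the neighbors are obtained by changing any one variable. Indeed, the second Laplacian eigenvalue of that graph is at least 2.

**Theorem 8** *Let $\Omega$ be finite, let $\mathcal N$ be expanding, and put $R'=2R+|\Omega|+1$. If $\mathcal F_{R'}$ has a reformulation of cost $(q,r)$ with randomized rounding that satisfies A1 and A2, then*

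$$Q_R^{\rm rand}\le7m^2(q+1)^2(r+m).$$

*Proof.* Apply Proposition 5 to $\mathcal F_{R'}$. Let $\mathcal A_\tau$ be the rounding procedure at $u_\tau$, followed by evaluation of the neighborhood of its output. It uses at most $r'=r+m$ evaluations, and these reveal whether it has succeeded. Put $s=3(q+1)^2r'$, and call the values $R+|\Omega|+1,\dots,R'$ *high*.

For $S\subseteq\Omega$, let $\bar S$ be the union of $S$ with all connected components of $\Omega\setminus S$ of size at most $|\Omega|/2$. Then $\Omega\setminus\bar S$ is connected or empty, and $\bar S$ grows with $S$. Every pair leaving one of these components ends in $S$, so expansion gives $|\bar S|\le m|S|$.

An assignment $\alpha$ of values to $\bar S$ *exhibits* $v$ if $\mathcal N(v)\subseteq\bar S$ and $v$ minimizes $\alpha$ on $\mathcal N(v)$. Call $(\tau,S,\alpha)$ *easy* if

- $|S|\le s$;
- $\alpha$ has only high values and exhibits no point;
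- $\mathcal A_\tau$ succeeds with probability at least $1/3$ on every extension of $\alpha$ in $\mathcal F_{R'}$.

*Case 1: an easy triple exists.* The set $C=\Omega\setminus\bar S$ is nonempty, since $\alpha$ exhibits no point. Given $f\in\mathcal F_R$, evaluate it on $\bigcup_{v\in\bar S}\mathcal N(v)$ and at one point of $C$. Let $c$ be the best point found. If $c\in\bar S$, it is a local minimizer. Otherwise, define

$$f'(v)=\begin{cases}\alpha(v)&\text{if }v\in\bar S,\\ f(v)&\text{if }v\in C\text{ and }f(v)\le f(c),\\ R+\operatorname{dist}_C(v,c)&\text{otherwise,}\end{cases}$$

where $\operatorname{dist}_C$ is the graph distance within $C$.

No point of $\bar S$ is a local minimizer of $f'$, because $\alpha$ exhibits no point and all values on $C$ are lower than those on $\bar S$. A point of the third kind has a better neighbor on a shortest path to $c$. Thus every local minimizer $v$ of $f'$ is of the second kind. A neighbor $w$ with $f(w)<f(v)$ would also be of the second kind, since $f\ge f(c)$ on $\bar S$, and this would give $f'(w)<f'(v)$. Hence $v$ is a local minimizer of $f$.

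Each value of $f'$ costs at most one evaluation of $f$, and three independent runs of $\mathcal A_\tau$ on $f'$ succeed with probability at least $1-(2/3)^3>2/3$. Consequently $Q_R^{\rm rand}\le m^2s+1+3r'$.

*Case 2: no easy triple exists.* We construct deterministic rounding procedures for functions $f$ with only high values. The method follows the degree reduction argument of Nisan and Smolensky (see [10]).

Fix $\tau$, start with $S=\emptyset$, and perform at most $q+1$ rounds. In each round, evaluate $\alpha=f|_{\bar S}$, and return a point if $\alpha$ exhibits one. Otherwise, choose an extension $f'$ of $\alpha$ on which $\mathcal A_\tau$ succeeds with probability less than $1/3$. Add to $S$ the set $W$ of points that $\mathcal A_\tau$ evaluates on $f'$ with probability at least $1/(3q+3)$.

Since $|W|\le3(q+1)r'$, we always have $|S|\le s$. Thus $f'$ exists, and at most $ms$ evaluations are used in all. If no round returns a point, return an arbitrary one.

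We claim that $p_\tau$ vanishes on every function that agrees with $f'$ on $W$. If not, choose such an $f''$ with $p_\tau(f'')\ne0$ for which $B=\{v:f''(v)\ne f'(v)\}$ is smallest. For $E\subseteq B$, let $f_E$ equal $f''$ on $E$ and $f'$ elsewhere. By minimality, the sum

$$\sum_{E\subseteq B}(-1)^{|E|}p_\tau(f_E)$$

has exactly one nonzero term. Such a sum vanishes for any function of degree less than $|B|$, so $|B|\le q$. As $B\cap W=\emptyset$, the runs of $\mathcal A_\tau$ on $f'$ and $f''$ with the same random choices differ with probability less than $1/3$. Hence $\mathcal A_\tau$ succeeds on $f''$ with probability less than $2/3$. But $u_\tau$ is critical for $f''$, a contradiction.

Now suppose that $p_\tau(f)\ne0$, and consider a round that returns no point. Substituting $\alpha$ into $p_\tau$ gives a nonzero function of the remaining values. Let $k$ be its degree, and expand it in the basis (2). Every term with support of size $k$ must meet $W$. Otherwise its coefficient would survive the further substitution of $f'|_W$, contrary to the claim. It follows that $k\ge1$, and that the degree in the next round is at most $k-1$. Since the initial degree is at most $q$, one of the $q+1$ rounds returns an exhibited point, which is a local minimizer.

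The functions with only high values form a translate of $\mathcal F_R$. Using the new procedures in (7) on this class, Proposition 6 gives $Q_R^{\rm rand}\le Q_R\le q+ms$.

In both cases the stated bound follows. ■

For $n$ binary variables, (8) shows that $(q+1)^2(r+n+1)$ is at least of order $2^{n/2}/n^4$. Aldous's method [4] (see also [1]) finds a local minimizer from scratch with $O(2^{n/2}\sqrt n)$ evaluations. Thus, when $q$ is polynomial in $n$, being given a critical point saves at most a polynomial factor in the worst case.

We now turn to problems that have a continuous variable. A continuously differentiable, piecewise polynomial problem on an interval is its own reformulation, with cost $(1,0)$. The next theorem shows the effect of adding one binary variable.

**Theorem 9** *Let $\Omega=[0,1]\times\{0,1\}$ and $\mathcal N(x,i)=\{(x,0),(x,1)\}$, and fix $k\ge1$. Let $\mathcal F$ consist of the objectives that are piecewise polynomial and $C^k$ in $x$. Then $\mathcal F$ has no reformulation of finite cost satisfying A1 and A2. This remains true if each evaluation also returns the first $k$ derivatives.*

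*Proof.* We embed the finite problem on the path $\{1,\dots,M\}$, in which consecutive integers are neighbors, with $R=M=2^{j+2}-1$.

For this problem $Q_M>j$, by a standard adversary argument. The adversary keeps an interval $J$ of unassigned points, initially the whole path, and hands out the values $M,M-1,\dots$ in order. When $v\in J$ is evaluated, it assigns values from the nearer end of $J$ through $v$. After $j$ evaluations, $|J|\ge3$. Any point of $J$ can then be made the only local minimizer, by assigning the remaining values from both ends toward it.

Given an objective $f$ on the path, put

$$b_v=f(v)+\frac v{2M}\quad(1\le v\le M),\qquad b_0=b_{M+1}=M+1,\qquad b_{-1}=b_{M+2}=M+2.$$

Consecutive values are distinct, and a local minimizer of $b$ is a local minimizer of $f$. Let $G$ be the piecewise linear interpolant of $b$, convolved with the probability density proportional to $\max\{0,1-16t^2\}^k$. Define

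$$\tilde f(x,i)=G(x+i/2),\qquad 0\le x\le M+1.$$

After rescaling $x$, this function belongs to $\mathcal F$. Its value and derivatives at a point depend on at most three values of $f$.

For an integer $0\le v\le M+1$ and $|y-v|\le3/4$, we have

$$G'(y)=\bigl(1-\theta(y-v)\bigr)(b_v-b_{v-1})+\theta(y-v)\,(b_{v+1}-b_v), \tag{9}$$

where $\theta$ increases strictly from 0 to 1 on $[-1/4,1/4]$ and is constant on either side.

Let $(x,i)$ be a solution for $\tilde f$, and put $y=x+i/2$. By (9), the derivative in either category is negative at $x=0$ and positive at $x=M+1$. Thus $x$ is interior and $G'(y)=0$. Again by (9), $y$ lies within $1/4$ of an integer $v\in\{1,\dots,M\}$ at which $b$ has a strict local minimum or maximum.

If it were a maximum, $G$ would increase strictly on $[v-3/4,y]$ and decrease strictly on $[y,v+3/4]$. Then $G(y\pm1/2)<G(y)$, and the neighbor $(x,1-i)$ would be strictly better. Hence the integer nearest to $y$ is a local minimizer of $f$.

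A reformulation of $\mathcal F$ with cost $(q,r)$ therefore yields one for the path with cost $(3q,3r)$, and A1 and A2 are preserved. Theorem 7 gives $3(q+r)>j$ for every $j$, which is impossible. ■

The final theorem shows that the cost in Theorem 7 is incurred only when the last categorical variable is removed.

**Theorem 10** *Let $\Omega=\{1,\dots,M\}$, with any neighborhood function, and fix $k\ge1$. For each $f\in\mathcal F_R$ there is a piecewise polynomial $C^k$ objective $\tilde f$ on $[1,M]^2\times\{0,1\}$ with the following properties.*

1. *One evaluation of $\tilde f$ costs at most $m$ evaluations of $f$.*
2. *For the neighborhood that changes only the binary variable, the solutions for $\tilde f$ are exactly the points $(v,v,i)$ such that $v$ is a local minimizer of $f$.*

*Proof.* Let $\nu(v)=v$ if $v$ is a local minimizer, and otherwise let $\nu(v)$ be the first neighbor with a lower value. For $v\in\Omega$ and $|y-v|\le1/2$, put $\theta=1-(1-4(y-v)^2)^{k+1}$ and

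$$\Phi(x,y)=(1-\theta)f(v)+\theta(R+1)+\frac{\bigl(x-(1-\theta)\nu(v)-\theta\bigr)^2}{M^2}.$$

At half-integers, $\theta=1$ and its first $k$ derivatives vanish, so the pieces form a $C^k$ function. Set $\tilde f(x,y,0)=\Phi(x,y)$ and $\tilde f(x,y,1)=\Phi(y,x)$. An evaluation requires only the values of $f$ on one neighborhood.

By symmetry, it suffices to consider a solution $(x,y,0)$. Stationarity in $x$ forces $x=(1-\theta)\nu(v)+\theta$, since this number lies in $[1,M]$. The derivative in $y$ is then $\theta'(y)(R+1-f(v))$. The endpoints of $[1,M]$ are integers, so $y$ is an integer or a half-integer.

If $y$ is a half-integer, then $x=1$, and

$$\Phi(y,1)=f(1)+\frac{(y-\nu(1))^2}{M^2}<R+1=\Phi(1,y).$$

If $y=v$ and $w=\nu(v)\ne v$, then $x=w$, and

$$\Phi(v,w)=f(w)+\frac{(v-\nu(w))^2}{M^2}<f(w)+1\le f(v)=\Phi(w,v).$$

In both cases the other category is strictly better. This leaves only $x=y=v=\nu(v)$. Conversely, at such a point both categories have value $f(v)$ and zero gradient, so both give solutions. ■

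We close this section by showing that two of the hypotheses behind the lower bounds are needed.

**Remark 11** Rounding must be required at more points than the local minimizers of the reformulation. The Lipschitz function $\min\{\Phi(x,y),\Phi(y,x)\}$ costs at most $2m$ evaluations. Each of its local minimizers on the square is a local minimizer of an active piece, and hence gives a solution in Theorem 10. The obstruction therefore comes from its other critical points, which a Clarke stationarity guarantee does not exclude.

Neither part of A2 can be dropped. Taking $X_f\subset\mathbb R$ to be the set of local minimizers of $f$, with $F_f=0$, gives cost $(m,0)$ and a positive Euler characteristic that varies with $f$. Its product with a circle has the same cost and constant Euler characteristic zero. A less degenerate encoding of local search, by periodic functions, appears in [18].

## 4 Concluding Remarks

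These results justify a premise of mixed variable direct search. Under A1 and A2, the guarantee obtained by polling discrete neighbors cannot be recovered from the first-order theory of a continuous reformulation, unless one evaluation and one rounding already cost as much as solving the finite problem. With a continuous variable present, no finite cost suffices for exact solutions, even if there are only two categories.

The bounds concern the worst case and do not assert that a particular solver will converge to an unhelpful critical point. They do not cover surrogates that are updated during a run, or reformulations that are themselves drawn at random and may fail on some instances. It would be interesting to treat the latter case, and to decide whether A1 can be replaced by Lipschitz continuity together with nonempty hypertangent cones.

## References

1. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4):804–824, 2006.
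2. K. Abhishek, S. Leyffer, and J. T. Linderoth. Modeling without categorical variables: a mixed-integer nonlinear program for the optimization of thermal insulation systems. *Optimization and Engineering*, 11(2):185–212, 2010.
3. M. A. Abramson, C. Audet, J. W. Chrissis, and J. G. Walston. Mesh adaptive direct search algorithms for mixed variable optimization. *Optimization Letters*, 3(1):35–47, 2009.
4. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.
5. C. Audet and J. E. Dennis, Jr. Pattern search algorithms for mixed variable programming. *SIAM Journal on Optimization*, 11(3):573–594, 2000.
6. C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006.
7. C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel, and C. Tribes. CatMADS: Mesh adaptive direct search for constrained blackbox optimization with categorical variables. arXiv:2506.06937, 2025.
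8. T. Banchoff. Critical points and curvature for embedded polyhedra. *Journal of Differential Geometry*, 1:245–256, 1967.
9. P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, and T. Pitassi. The relative complexity of NP search problems. *Journal of Computer and System Sciences*, 57(1):3–19, 1998.
10. H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1):21–43, 2002.
11. J. Buresh-Oppenheim and T. Morioka. Relativized NP search problems and propositional proof systems. In *IEEE Conference on Computational Complexity*, 2004.
12. S. M. Chan. Just a pebble game. In *IEEE Conference on Computational Complexity*, 2013.
13. M. Coste. *An Introduction to O-minimal Geometry*. Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.
14. S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. In *IEEE Symposium on Foundations of Computer Science*, 2020. arXiv:2001.02144.
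15. M. Degiovanni and M. Marzocchi. A critical point theory for nonsmooth functionals. *Annali di Matematica Pura ed Applicata*, 167:73–100, 1994.
16. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1), 2022.
17. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. In *IEEE Symposium on Foundations of Computer Science*, 2022. arXiv:2205.02168.
18. A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Conference on Learning Theory*, 2023. arXiv:2310.09157.
19. D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23(2):157–178, 1989.
20. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, Berlin, 1983.
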